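# The price of hybridizing conjugate gradient methods under exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid conjugate gradient methods are built in the hope that they will perform about as well as the best of their parent formulas. We study how far this is possible. Take any κ > 1 and any m formulas that are distinct under exact line search, from a class containing the classical formulas and several standard hybrids. We prove that their iteration counts can be prescribed independently, as arbitrary integers not below 5m, on one smooth strongly convex function of three variables with condition number at most κ. Suppose next that each evaluation or exact line search costs one unit and that the tolerance may be arbitrarily small. Then the least worst-case performance ratio of any algorithm against the m parents is exactly m, even with randomization. For m ≥ 2, the ratio is infinite for every hybrid that follows a single path of exact line searches. On the positive side, we give a parameter-free hybrid which, on strongly convex functions, inherits every linear convergence factor that a parent guarantees from all points of the level set.

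**Keywords:** Unconstrained optimization, hybrid conjugate gradient, performance ratio, lower bound, global convergence

## INTRODUCTION

We are concerned with the problem

$$\min\{f(x):x\in R^n\},\tag{1}$$

where $f$ is smooth and has gradient $g$. A conjugate gradient (CG) method computes

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{3}$$

with $g_k=g(x_k)$. The step-length is either exact or satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\qquad 0<\delta<\sigma<1.\tag{4}$$

The classical choices of $\beta_k$ are reviewed by Hager and Zhang (2006). Since Touati-Ahmed and Storey (1990), many authors have combined them. Examples are HuS (Hu and Storey, 1991), HSDY (Dai and Yuan, 2001), JHJ (Jiang et al., 2012), LSCD (Yang et al., 2013) and the convex combination LSDY (Liu and Li, 2014). Abdullahi and Ahmad (2017), whose abbreviations we follow, introduced

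$$\beta_k^{IR}=\frac{\|g_k\|^2-\max\{0,\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}\}}{\max\{d_{k-1}^T(d_{k-1}-g_k),\ d_{k-1}^T(g_k-g_{k-1})\}}.\tag{5}$$

At every iteration it equals one of four parents, namely DY, YWH, RAMI and New. It was designed to take over their good properties, and it was assessed by the performance ratio of Dolan and Moré (2002). This ratio divides the cost of a solver by the cost of the best solver on the same problem. We ask what ratio a hybrid can guarantee against its own parents.

Under exact line search, all the formulas in Table 1 are functions of

$$\rho=\frac{\|g_k\|}{\|g_{k-1}\|},\qquad c=\frac{g_k^Tg_{k-1}}{\|g_k\|\|g_{k-1}\|},\qquad t=t_{k-1},\qquad\text{where }t_j=\frac{\|d_j+g_j\|}{\|g_j\|}.$$

The triple $(\rho,c,t)$ lies in $\mathcal D=\{\rho>0,\ t\ge0,\ |c|\le t/\sqrt{1+t^2}\}$.

**Table 1** The parameter $\beta_k$ under exact line search, with $c_+=\max\{0,c\}$

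| $\beta_k$ | Methods |
|---|---|
| $\rho^2$ | FR, CD, DY |
| $\rho^2-\rho c$ | PRP, HS, LS |
| $\max\{0,\rho^2-\rho c_+\}$ | HuS, HSDY, LSCD |
| $\rho^2-(1-\gamma)\rho c$ | LSDY with a constant weight $\gamma$ |
| $\rho^2(1-c)$ | WYL, YWH |
| $\rho^2(1-c_+)$ | JHJ |
| $\rho^2/(1+t^2)$ | New |
| $\rho^2(1-c)/(1+t^2)$ | RAMI |
| $\rho^2(1-c_+)/(1+t^2)$ | IR |

In the lower bounds, a *formula* is any continuous function $B$ on $\mathcal D$ such that, for some $C_0$,

$$B(\rho,0,0)=\rho^2,\qquad |B(\rho,c,t)|\le C_0\,\rho(\rho+|c|).\tag{6}$$

Two formulas are *distinct* if they differ at points arbitrarily close to $(0,0,0)$. The rows of Table 1, with $0<\gamma<1$, are pairwise distinct formulas. We write $F_\kappa$ for the class of $C^\infty$ functions with $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ for some $\mu>0$. A *problem* is a triple $(f,x_0,\varepsilon)$ with $0<\varepsilon<1$. It is solved when a point with $\|g\|\le\varepsilon\|g_0\|$ is reached.

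On a strictly convex quadratic, FR with exact line search minimizes $f$ over the Krylov spaces that contain the iterates of every other formula (Hestenes and Stiefel, 1952). Hence no formula reaches the minimizer before FR. Our main results, all under exact line search, show that no such ordering survives in $F_\kappa$ for any $\kappa>1$.

* The iteration counts of $m$ distinct formulas on one problem can be any integers not below $5m$ (Theorem 3).
* Over all problems, with arbitrarily small tolerances allowed, the best ratio that any algorithm can guarantee against $m$ distinct parents is exactly $m$. Running the parents side by side is therefore optimal (Theorem 4).
* A hybrid that follows a single path has no finite guarantee against two distinct parents. For large $\kappa$, $\varepsilon\le\kappa^{-16}$ and high dimension, every deterministic such hybrid needs order $\sqrt\kappa\ln(1/\varepsilon)$ iterations on some problem that a parent solves within eight (Theorem 5).
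* No number of test problems, fixed independently of the tolerance, suffices to tune the weight of LSDY (Theorem 6).

A hybrid can, however, inherit a linear rate that holds from every starting point of the level set (Theorem 2).

Earlier work mainly concerns the worst case of one method over a class of functions. Das Gupta et al. (2023) gave examples on which FR and PRP do no better than steepest descent, and Kuruzov et al. (2026) proved lower bounds for subspace variants. Karimi and Vavasis (2021) combined CG with an accelerated method so as to keep the complexity bounds of both. These results do not compare a hybrid with its parents on each problem.

Theorem 3 resembles the no free lunch theorem of Wolpert and Macready (1997), which averages over all functions on a finite set. It also resembles the examples of Nachtigal et al. (1992) and Greenbaum et al. (1996) for nonsymmetric linear systems. Kao et al. (1998) found optimal hybrids in a model where the parents are black boxes by assumption. In Theorem 4 the algorithm knows the formulas and may exploit convexity freely. Prescribing iterates before building the function is a technique used by Powell (1984), and hiding the minimizer level by level goes back to Nemirovsky and Yudin (1983).

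Section 2 presents the new hybrid and Section 3 its convergence. Section 4 proves the independence of the iteration counts. Section 5 treats performance ratios and test sets.

## ALGORITHM AND ITS DESCENT PROPERTY

Let $\beta_k^1,\dots,\beta_k^m$ be the parents. The hybrid keeps an optimistic estimate $u_s$ of the rate of each parent and follows the largest estimate until it is contradicted. The principle of optimism is borrowed from bandit problems (Auer et al., 2002).

**Algorithm 1**

1. Choose $x_0$ with $g_0\ne0$ and set $k=0$.
2. If $k=2^{b-1}-1$ for an integer $b\ge1$, begin *period* $b$ and set $u_1=\dots=u_m=+\infty$.
3. Begin a *block*: choose $s$ with the largest $u_s$, and set $j=k$ and $d_k=-g_k$.
4. Compute $x_{k+1}$ by the line search and increase $k$ by one. If $g_k=0$, stop.
5. Put $\ell=k-j$ and $G=\ln(\|g_j\|/\|g_k\|)$. If $G<u_s\ell-2b$, set $u_s=(G+b)/\ell$ and go to 2. If $k=2^b-1$, go to 2.
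6. Set $d_k=-g_k+\beta_k^sd_{k-1}$ and go to 4.

This is a method of the form Eq. (2)–(3) with $\beta_k\in\{0,\beta_k^1,\dots,\beta_k^m\}$. It stores only $m+O(1)$ additional numbers.

**Lemma 1.** *If every parent, from every starting point, generates descent directions under the line search in use, then so does Algorithm 1. The same holds for sufficient descent.*

**Proof.** Each block is an initial segment of a run of one parent. ∎

The hypothesis always holds under exact line search. Under Eq. (4), descent holds for example for DY (Dai and Yuan, 1999).

## GLOBAL CONVERGENCE

In this section the parents generate descent directions, the steps are all exact or all satisfy Eq. (4), and Algorithm 1 does not stop.

**Assumption (1).** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous on an open convex set containing $\Omega$.

We use the following result of Zoutendijk (1970).

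**Lemma 2.** *Under Assumption (1), descent directions with these step-lengths satisfy $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$.*

**Theorem 1.** *Under Assumption (1), Algorithm 1 satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Each period begins with $d_k=-g_k$, and the corresponding term in Lemma 2 is $\|g_k\|^2$. ∎

**Theorem 2.** *Let $f$ be $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient. Suppose that for some parent, some $C\ge1$ and some $0<q<1$, every run from every point of $\Omega$ under the line search in use satisfies $\|g_\ell\|\le Cq^\ell\|g_0\|$ for all $\ell$. Then, for $N\ge1$ and $E=\lceil\log_2(N+1)\rceil$, Algorithm 1 satisfies*

$$\|g_N\|\le\kappa^{mE}e^{3mE^3}q^{\,N-C-mE}\|g_0\|.\tag{7}$$

*In particular, $\limsup_{N\to\infty}\|g_N\|^{1/N}\le q$.*

**Proof.** Put $u^*=\ln(1/q)$ and call $u^*\ell-G$ the *loss* of a block. The losses up to iteration $N$ add up to $u^*N-\ln(\|g_0\|/\|g_N\|)$. Since $f(x_k)$ decreases and $2\mu(f-\min f)\le\|g\|^2\le2\kappa\mu(f-\min f)$,

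$$\|g_l\|\le\sqrt\kappa\,\|g_k\|\qquad(l\ge k).\tag{8}$$

The periods with $b<\ln C$ contain fewer than $C$ iterations. Together they lose at most $u^*C+\frac12\ln\kappa$.

Consider a period with $b\ge\ln C$. The estimate of the parent in the hypothesis never falls below $u^*$, so every block begins with an estimate $u\ge u^*$. If the first test of step 5 ends the block, the new estimate satisfies $u'<u-b/\ell$, and the loss equals $b-(u'-u^*)\ell$.

*Case I.* The test ends the block and $u'-u^*\ge b/\ell$. The loss is not positive.

*Case II.* The test ends the block and $0\le u'-u^*<b/\ell$. The loss is at most $b$. Moreover,

$$u'-u^*<\min\{b,\ (u-u^*)/2\},\qquad u-u^*>b/\ell\ge b\,2^{1-b}.$$

Estimates do not increase within a period. After $i$ such blocks of one parent, its estimate is therefore below $u^*+b\,2^{1-i}$. Hence each parent has at most $b$ such blocks.

*Case III.* The test ends the block with $u'<u^*$, or the block is cut off by the end of the period or by iteration $N$. A parent with $u'<u^*$ is not chosen again in the period, so there are at most $m$ such blocks. After $\ell-1$ steps the value of $G$ was at least $u^*(\ell-1)-2b$. By Eq. (8), the loss is at most $2b+u^*+\frac12\ln\kappa$.

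Thus the period loses at most $m(3b^2+u^*+\frac12\ln\kappa)$. Summing over $b\le E$ and adding the early periods gives Eq. (7). ∎

## INDEPENDENCE OF THE ITERATION COUNTS

From now on the line search is exact. On $F_\kappa$, exact steps satisfy Eq. (4) whenever $\delta\le1/(2\kappa)$. Fix $\kappa>1$ and pairwise distinct formulas $B_1,\dots,B_m$, $m\ge2$, with a common constant $C_0$. Constants in $O(\cdot)$ depend only on $C_0$. By Eq. (6),

$$t_k=\frac{|\beta_k|\,\|d_{k-1}\|}{\|g_k\|}\le C_0(\rho+|c|)\sqrt{1+t_{k-1}^2}.\tag{9}$$

We shall modify $\frac12\|x\|^2$ in small balls, first to separate the formulas and then to guide each one individually.

Let $U(w,r)$ be the open ball with centre $w$ and radius $r$. Its *kernel* is the closed concentric ball of radius $(1-\frac1{4m})r$. Fix a smooth function $\chi$ equal to 1 near $[0,(1-\frac1{4m})^2]$ and to 0 near $[1,\infty)$. A *patch* on $U(w,r)$ with vector $a$ is the function

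$$h(x)=-\chi(\|x-w\|^2/r^2)\,a^T(x-w),\qquad\|a\|\le\eta r.$$

Its Hessian vanishes on the kernel, and its norm is everywhere at most $\eta$ times a constant depending only on $\chi$. Fix $\eta\le1/(100m)$ so small that this bound is at most $\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$. Then $\frac12\|x\|^2$ plus finitely many patches belongs to $F_\kappa$ with $\mu\ge\frac12$, provided that any two of the balls are disjoint or one lies in the kernel of the other.

A strongly convex $f$ *carries* the patch if $f=\frac12\|x\|^2+h$ on $U(w,r)$. In that case $g(x)=x-a$ on the kernel. Let $P$ be the orthogonal projection onto $d^\perp$. The minimizer of $f$ on the line through $p$ with direction $d$, and the gradient there, are

$$x=Pp+(I-P)a,\qquad g(x)=P(p-a),\tag{10}$$

provided that this $x$ lies in the kernel. Indeed, $x$ is on the line and $g(x)\perp d$. In particular, such a step does not depend on patches elsewhere.

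A run *arrives at* $w\ne0$ *at iteration $k$ with error $\xi$* if $t_{k-1}\le1$, the search line from $x_{k-1}$ contains a point $p$ with $\|p-w\|\le\xi\|w\|$, and

$$\max\{\|w\|^2,\ |w^Tg_{k-1}|,\ |w^Td_{k-1}|\}\le\xi\|w\|\|g_{k-1}\|.$$

The arrival is *clean* if also $t_{k-1}\le\xi$. Since $\|d_{k-1}\|\ge\|g_{k-1}\|$, every arrival satisfies, with $d=d_{k-1}$,

$$\|Pp-w\|\le2\xi\|w\|.\tag{11}$$

**Lemma 3.** *Let a run arrive cleanly at $w$ at iteration $k$ with error $\xi$. Suppose that $r=2\xi\|w\|+\|a\|\le\|w\|/2$ and that $g(x)=x-a$ for $\|x-w\|\le r$. Then $x_k$ and $g_k$ lie within $r$ of $w$, and*

$$t_k=O(\xi),\qquad\|x_k+d_k-a\|=O(\xi\|w\|).$$

**Proof.** The first claim follows from Eq. (10)–(11). Hence $\rho\le2\xi$, while $|c|\le t_{k-1}\le\xi$. Apply Eq. (9) and note that $x_k+d_k-a=\beta_kd_{k-1}$. ∎

Put $K=3+30C_0$. A ball $U(w,r)$ with $r\le\|w\|/4$ is a *gate* for a run if the run arrives at $w$ with error $\eta r/(K\|w\|)$.

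**Lemma 4.** *Let a run arrive at a gate $U(w,r)$ at iteration $k$, and let $\|z\|\le\eta r/K$. There is a patch on the gate for which $x_k$ lies in the gate and $x_k+d_k=z$. If $z\ne0$ is orthogonal to $p$ and $d_{k-1}$, the run then arrives at $z$ with error $2\|z\|/\|w\|$.*

**Proof.** Let $\xi=\eta r/(K\|w\|)$ and $\bar g=P(p-z)$. By Eq. (11), $\|\bar g-w\|\le3\xi\|w\|$, so $\frac12\|w\|\le\|\bar g\|\le2\|w\|$. Let $\beta$ be the value of the formula when $g_k=\bar g$. Here $\rho\le2\xi$ and $|c|\le8\xi$, so Eq. (9) gives $|\beta|\|d_{k-1}\|\le15C_0\xi\|\bar g\|$.

Take $a=z-\beta d_{k-1}$. Then $2\xi\|w\|+\|a\|\le K\xi\|w\|=\eta r$. Thus $a$ defines a patch and the point in Eq. (10) lies in its kernel. Since $Pa=Pz$, we obtain $g_k=\bar g$, $\beta_k=\beta$ and

$$x_k+d_k=a+\beta d_{k-1}=z.$$

Also $t_k\le15C_0\xi\le1$. If $z\perp p,d_{k-1}$, then $z^Tg_k=-\|z\|^2$ and $z^Td_k=\|z\|^2$, which gives the last claim. ∎

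The next lemma separates the formulas.

**Lemma 5.** *For every nonempty $S\subseteq\{1,\dots,m\}$ there are $\xi_S>0$ and $0<\theta_S\le\frac12$ with the following property. For every nonzero $w\in R^3$ there are finitely many patches, and further balls $V_s=U(w_s,\|w_s\|/4)$ for $s\in S$, such that:*

1. *all these balls are pairwise disjoint and lie in the shell $\theta_S\|w\|<\|x\|<2\|w\|$;*
2. *if $f$ carries the patches and a run of $B_s$, $s\in S$, arrives cleanly at $w$ with error $\xi_S$, then $V_s$ is a gate for this run at most $5(|S|-1)$ iterations later, and the intermediate iterates lie in the patched balls.*

**Proof.** We use induction on $|S|$. If $S=\{s\}$, take no patches, $w_s=w$, $\xi_S=\eta/(4K)$ and $\theta_S=\frac12$. Now let $|S|\ge2$, and let $\xi'$ and $\theta'$ be the least constants for the nonempty proper subsets of $S$. Patches and runs are preserved by rotations and by the scaling $f\mapsto\tau^2f(\cdot/\tau)$.

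*Step 1: a place where the formulas disagree.* Choose $(\rho,c,t)\in\mathcal D$ at which the numbers $\beta_s=B_s(\rho,c,t)$, $s\in S$, are not all equal. The number $\nu=\rho+t$ can be taken as small as we please, and $t>0$ by Eq. (6). Let $\beta^-$ and $\beta^+$ be the least and the greatest $\beta_s$.

Take $\hat g_0\perp\hat g_1$ of lengths $1$ and $t$, and put $\hat d=-\hat g_1-t^2\hat g_0$. By the definition of $\mathcal D$, there is $\hat g_2\perp\hat d$ of length $\rho t$ whose angle with $\hat g_1$ has cosine $c$. Put $v=(\beta^+-\beta^-)\hat d$, take $\hat p\perp\hat g_2,\hat d$ of length $10\|v\|$, and define

$$y_2=\hat p+\hat g_2-\beta^-\hat d,\qquad y_1=y_2-\hat d,\qquad y_0=y_1+\hat g_0.$$

By Eq. (6), $|\beta_s|\|\hat d\|=O(\nu\|\hat g_2\|)$. It follows that $\|v\|=O(\nu\|\hat g_2\|)$ and, successively for $i=2,1,0$, that $\|y_i-\hat g_i\|=O(\nu\|\hat g_i\|)$. For small $\nu$ the balls $U(y_i,\|y_i\|/4)$ are therefore disjoint and admit patches with vectors $y_i-\hat g_i$. With these patches, $g(y_i)=\hat g_i$.

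Start $B_s$ at $y_0$. Its next iterate is $y_1$. There its parameter is $B_s(t,0,0)=t^2$ and its direction is $\hat d$, so the following iterate is $y_2$. The direction at $y_2$ is $-\hat g_2+\beta_s\hat d$, and the search line passes through

$$p_s=\hat p+\gamma_sv,\qquad\gamma_s=\frac{\beta_s-\beta^-}{\beta^+-\beta^-}\in[0,1].\tag{12}$$

Since $p_s\perp\hat g_2$, the run arrives cleanly at $p_s$ with error $O(\nu)$.

*Step 2: division into two groups.* The $\gamma_s$ include 0 and 1, so some $\bar\gamma\in(0,1)$ has distance at least $1/(2m)$ from all of them. It divides $S$ into nonempty sets $S_-=\{s:\gamma_s<\bar\gamma\}$ and $S_+=\{s:\gamma_s>\bar\gamma\}$. The balls

$$U_\pm=U\big(\hat p+(\bar\gamma\pm1)v,\ \|v\|\big)$$

are disjoint and lie in $9\|v\|\le\|x\|\le12\|v\|$. For $s\in S_\pm$, the kernel of $U_\pm$ contains the ball of radius $\|v\|/(4m)$ about $p_s$.

Let $0<\lambda\le\eta$. Patch $U_\pm$ with vectors $w_\pm$ parallel to $\hat g_2$, of lengths

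$$\|w_+\|=\lambda\|v\|,\qquad\|w_-\|=\tfrac12\theta'\lambda\|v\|.$$

By Lemma 3, the gradient of the run in $U_\pm$ is $p_s+O((\nu+\lambda)\|v\|)$, the new value of $t_k$ is $O(\nu)$, and the new line passes within $O(\nu\|v\|)$ of $w_\pm$. Since $w_\pm\perp p_s$, the run arrives cleanly at $w_\pm$ with error $O(\lambda+\nu/(\theta'\lambda))$. Choose first $\lambda$ and then $\nu$ so that this error is at most $\xi'/2$.

Add the balls and patches given by the induction hypothesis for $(S_+,w_+)$ and $(S_-,w_-)$. Their shells are disjoint from each other and from the earlier balls.

*Step 3: entry from $w$.* We may assume $\|w\|=1$. Rotate the whole construction so that $\hat g_0\perp w$, and shrink it by a small factor $\tau$. Patch $U(w,\frac14)$ with the vector $\tau y_0$, and put $\xi_S=\tau^2$.

By Lemma 3, a run that arrives cleanly at $w$ with error $\tau^2$ leaves with $t_k=O(\tau^2)$ and direction $-w+O(\tau)$, on a line passing within $O(\tau^2)$ of $\tau y_0$. Magnify by $1/\tau$ and let $\tau\to0$. Since $\hat g_0\perp w$, Eq. (10) shows that the next iterate and gradient tend to $y_0$ and $\hat g_0$. At that iterate $\rho=O(\tau)$ and $|c|=O(\tau^2)$, so by Eq. (9) the direction tends to $-\hat g_0$. These limits are uniform over all such arrivals.

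By Eq. (10) and the continuity of $B_s$, the following three iterations tend to those of Steps 1 and 2. For small $\tau$, the run therefore arrives cleanly at $\tau w_\pm$ with error $\xi'$, five iterations after its arrival at $w$. The induction hypothesis applies from there, and we may take $\theta_S=\tau\theta'\|w_-\|$. ∎

Now take $\|x_0\|=1$ and patch $U(x_0,\frac14)$ with a small nonzero vector $w\perp x_0$. Then $1\le\|g_0\|\le2$, and every formula arrives cleanly at $w$ at iteration 1 with error $\|w\|$. Apply Lemma 5 with $S=\{1,\dots,m\}$. We call the resulting patches the *separator*. They and the gates $V_s$ lie outside a ball $U(0,\theta)$ with $0<\theta<1$, and $B_s$ arrives at $V_s$ at an iteration $k_s\le5m-4$.

**Theorem 3.** *Let $B_1,\dots,B_m$ be pairwise distinct formulas and let $\kappa>1$. For all integers $T_1,\dots,T_m\ge5m$ there are $f\in F_\kappa$ on $R^3$ and a point $x_0$ from which, under exact line search, each $B_s$ reaches the minimizer at iteration exactly $T_s$. Moreover,*

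$$\|g_k\|>e^{-C_1T}\|g_0\|\qquad(k<T_s),\qquad T=\max_sT_s,$$

*where $C_1$ depends only on $\kappa$ and the formulas.*

**Proof.** Start from the separator and put $\omega=\min\{2^{-m},\eta/(8K)\}$. By Lemma 4, guide $B_s$ from $V_s$ through points $w_{s,1},w_{s,2},\dots$ with

$$\|w_{s,j}\|=\theta\,2^{-s}\omega^j,\qquad V_{s,j}=U(w_{s,j},\|w_{s,j}\|/4).\tag{13}$$

Each new point has to be orthogonal to two given vectors, which is possible in $R^3$. Each arrival has error at most $2\omega\le\eta/(4K)$, so $V_{s,j}$ is again a gate. It is reached at iteration $k_s+j$. The balls $V_{s,j}$ are pairwise disjoint, because the norms of their centres differ by factors of at least 2.

After $T_s-k_s-1$ such points, apply Lemma 4 with $z=0$. The origin lies in no patch, so it is the minimizer, and $x_{T_s}=0$. Every earlier iterate has norm at least $\theta2^{-m-1}\omega^T$, and $\|g(x)\|\ge\|x\|/2$. ∎

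For example, there is a function with condition number at most 1.01 on which all four parents of IR finish in 25 iterations and IR takes a million. More generally, every table of integers not below $5m$ is the exact outcome of a comparison of the $m$ formulas on some test set in $F_\kappa$, at a sufficiently small common tolerance.

The original expressions for the methods in Table 1 are continuous in $(g_k,g_{k-1},d_{k-1})$ near the data of an exact run. For these methods, the counts at tolerance $e^{-C_1T}$ therefore persist for all starting points near $x_0$ and all steps satisfying Eq. (4) with sufficiently small $\sigma$. The neighbourhood and the bound on $\sigma$ depend on the example.

## PERFORMANCE RATIO OF HYBRID METHODS

A *solver* is any deterministic or randomized algorithm that receives $x_0$, $f(x_0)$, $g_0$ and $\varepsilon$ and then makes *calls*. A call names a point or a line. It returns that point, or the minimizer of $f$ on that line, together with the values of $f$ and $g$ there. The cost is the number of calls until a returned point solves the problem. Thus one CG iteration is one call. The solver may know $\kappa$ and the parents, and its memory and computation are unlimited.

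The *price* of a solver against $B_1,\dots,B_m$ is its worst performance ratio,

$$\sup\ \frac{\text{expected cost of the solver}}{\min_s(\text{cost of }B_s)}.\tag{14}$$

The supremum is over all problems with $f\in F_\kappa$ that some parent solves.

We first hide the minimizer. Given $R_0>0$, $0<\zeta<1$ and $N\ge1$, put $z_0=0$ and

$$z_{j+1}=z_j+a_j,\qquad R_{j+1}=\zeta\eta R_j\qquad(0\le j<N),$$

where the $a_j\in R^3$ are independent and uniform on the spheres of radii $\eta R_j$. The *random core* consists of the patches on $U(z_j,R_j)$ with vectors $a_j$, $j<N$. Each ball lies in the kernel of the preceding one, and the minimizer is $z_N$.

**Lemma 6.** *Let $f$ be $\frac12\|x\|^2$ plus the random core plus fixed disjoint patches outside $U(0,R_0)$. Let $x_0$ lie outside that ball, with $\|g_0\|\le2$, and let $\varepsilon=R_N/5$. Then any solver fails to solve the problem in $N$ calls with probability at least $1-N\zeta$.*

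**Proof.** Say that call $j$ is *blind* if its point or line misses $U(z_j,R_j)$. If the first $j-1$ calls are blind, then this fact and their answers are determined by $a_0,\dots,a_{j-2}$ and the random choices of the solver. So call $j$ is chosen independently of $a_{j-1}$.

This call lies in a plane, while $z_j$ is uniform on a sphere of radius $R_j/\zeta$. By Archimedes' formula for a spherical zone, $z_j$ lies within $R_j$ of the plane with probability at most $\zeta$. Hence all $N$ calls are blind with probability at least $1-N\zeta$. In that event every returned point has distance at least $R_N$ from the minimizer, so $\|g\|\ge R_N/2>\varepsilon\|g_0\|$. ∎

We also use the following observation. Suppose that two strongly convex functions differ only by their patches on a ball $V$ not containing $x_0$. Then a solver makes the same calls and receives the same answers on both, as long as no point returned for the first function lies in $V$. This holds because a point outside $V$ is stationary along a line for one function exactly when it is for the other.

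**Theorem 4.** *For any pairwise distinct formulas $B_1,\dots,B_m$ and any $\kappa>1$, the least price of a solver is exactly $m$. The lower bound holds for randomized solvers and already in $R^3$.*

**Proof.** Advancing $m$ separate runs in turn has price at most $m$.

Conversely, let a solver have price $\Lambda$. Fix $J$ and put $N=mJ$. Let $f^0$ consist of the separator, the patches that guide each $B_s$ to the gates $V_{s,1},\dots,V_{s,J}$ of Eq. (13), and a random core with $N$ levels. Take $R_0$ so small that Lemma 4 allows every point of $U(0,R_0)$ as a target from every gate. Obtain $f^{s,j}$ from $f^0$ by replacing the patch on $V_{s,j}$, if there is one, with the patch that aims $B_s$ at the minimizer $z_N$. Then $B_s$ solves $f^{s,j}$ within $j+5m$ iterations.

Run the solver on $f^0$. Let $n_{s,j}$ be the first call that returns a point of $V_{s,j}$, or $\infty$ if there is none. The finite $n_{s,j}$ are different from one another, since the gates are disjoint. In the event of Lemma 6, the cost on $f^{s,j}$ is at least $\min\{n_{s,j},N\}$, and

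$$\sum_{s,j}\min\{n_{s,j},N\}\ge1+2+\dots+N\ge N^2/2.$$

Taking expectations, we obtain

$$(1-N\zeta)\frac{m^2J^2}{2}\le\Lambda\sum_{s,j}(j+5m)=\Lambda\,\frac{mJ(J+1+10m)}{2}.$$

Let $\zeta\to0$ and then $J\to\infty$. This gives $\Lambda\ge m$. ∎

A solver is *one-path* if each of its calls is a line through the last returned point, beginning with $x_0$. Under exact line search this includes Algorithm 1 and every other rule for $\beta_k$ based on the iterates and their values and gradients. It also includes restarted, three-term and quasi-Newton methods.

**Theorem 5.** *Let $B_1$ and $B_2$ be distinct formulas, and consider any one-path solver.*

*(a) For every $\kappa>1$ and every integer $T\ge1$ there is a problem with $f\in F_\kappa$ on $R^3$ that $B_1$ or $B_2$ solves within 8 iterations, while the solver needs more than $T$ calls with probability at least 0.49. In particular, its price is infinite.*

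*(b) There are $c_1,\kappa_0>0$, depending only on the formulas, with the following property. If the solver is deterministic, $\kappa\ge\kappa_0$ and $\varepsilon\le\kappa^{-16}$, then in sufficiently high dimension there is a problem with $f\in F_\kappa$ and tolerance $\varepsilon$ that $B_1$ or $B_2$ solves within 8 iterations, while the solver needs at least $c_1\sqrt\kappa\ln(1/\varepsilon)$ calls.*

**Proof.** Use the separator with $m=2$, so that $k_s\le6$. For small $R$, guide $B_1$ and $B_2$ by Lemma 4 to points $\bar w_1$ and $\bar w_2$ of norm $R$. Choose their signs so that $\bar w_1^T\bar w_2\le0$. The errors are at most $2R/\theta$, so the balls

$$W_s=U(\bar w_s,K'R^2),\qquad K'=2K/(\eta\theta),$$

are gates. A patch on $W_s$ can aim $B_s$ at any point of $U(0,R^2)$. If that point is the minimizer, $B_s$ finishes within 8 iterations.

Let $f^0$ have no patches on $W_1$ and $W_2$, and let it be modified inside $U(0,R^2)$ as specified below. The two gates are at least $R/2$ apart, and $f^0$ varies by at most $2K'R^3$ on their union. If $f^0$ is $\mu$-strongly convex, an exact step decreases it by at least $\frac\mu2\|x_{k+1}-x_k\|^2$. By the Cauchy–Schwarz inequality, a path that visits both gates takes at least

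$$\frac{\mu}{16K'R}\tag{15}$$

steps between the two visits.

*(a)* Choose $R$ so that the number in Eq. (15) exceeds $T$ for $\mu=\frac12$. Insert a random core with $R_0=R^2$, $T$ levels and $T\zeta\le0.02$. With probability at least 0.98 the first $T$ calls on $f^0$ fail, and they always avoid one of the gates. So for some $s$ and some realization of the core, they fail and avoid $W_s$ with probability at least 0.49. Patch $W_s$ so as to aim $B_s$ at the minimizer. These runs of the solver are unchanged.

*(b)* We use the classical lower bound for linear systems (Nemirovsky and Yudin, 1983; Nemirovsky, 1992), in the following form. There is an absolute constant $C_2$ such that, for large $\kappa'$, any $k\ge1$ and sufficiently high dimension, every deterministic algorithm that is given $b$ and computes $k$ products with $A$ returns a point $y$ with

$$\|y-x^*\|\ge\exp(-C_2k/\sqrt{\kappa'})/\kappa'$$

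on some symmetric system $Ax^*=b$ with $\frac1{2\kappa'}I\preceq A\preceq\frac12I$ and $\|x^*\|\le1$.

Put $Q(x)=\frac12x^TAx-b^Tx+2$. Fix a smooth convex function $\psi$ equal to $|\cdot|$ outside $[-1,1]$, and let

$$F(x)=\tfrac12\Big[Q(x)+\tfrac12\|x\|^2+\psi\big(Q(x)-\tfrac12\|x\|^2\big)\Big].$$

Then $F=Q$ near $x^*$ and $F=\frac12\|x\|^2$ for $\|x\|\ge5$. The Hessian of $F$ is a convex combination of $A$ and $I$ plus a bounded positive semidefinite term. It therefore lies between $\frac1{2\kappa'}I$ and $K_1I$ for an absolute constant $K_1\ge\frac32$.

Take $\kappa'=\kappa/(2K_1)$, $R=\varepsilon^{1/8}$ and $r=R^2/5$. Use the patches built for condition number 3, and put $f^0(x)=r^2F(x/r)$ on $U(0,R^2)$. Then $f^0\in F_\kappa$ with $\mu\ge1/\kappa$.

Let $T=\lfloor c_1\sqrt\kappa\ln(1/\varepsilon)\rfloor$. A call to $f^0$ can be simulated with two products with $A$. Apply the quoted bound to the returned point with the smallest gradient among the first $T$, divided by $r$. For small $c_1$ and large $\kappa_0$, there are $A$ and $b$ for which all $T$ returned points satisfy

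$$\|g\|\ge\kappa^{-2}r\,e^{-2C_2T/\sqrt{\kappa'}}\ge\varepsilon^{7/8}/5>2\varepsilon.$$

The number in Eq. (15) is at least $\varepsilon^{-1/8}/(16K'\kappa)$. It exceeds $T$ for large $\kappa_0$, because $\kappa^{3/2}\le\varepsilon^{-3/32}$. So one gate is avoided, and we patch it as in (a). ∎

In the range of part (b), Nesterov's (1983) method, given $\mu$ and $\kappa$, solves every problem in $F_\kappa$ with $O(\sqrt\kappa\ln(1/\varepsilon))$ evaluations. The lower bound thus has the order of the complexity of the whole class, although a parent finishes within eight iterations.

One may instead try to choose the hybrid in advance from a test set. Gupta and Roughgarden (2017) and Jiao et al. (2024) give upper bounds, growing with the iteration limit, on the number of problems needed to tune step-size and momentum parameters. For LSDY, no bound can be uniform in the tolerance.

**Theorem 6.** *Let $\kappa>1$ and let $n_p$ and $T$ be positive integers. Consider any rule, possibly randomized, that selects a constant weight $\gamma\in[0,1]$ for LSDY from complete descriptions of $n_p$ test problems. There is a finite population of problems in $F_\kappa$ on $R^3$, with a common tolerance, for which the following hold under exact line search.*

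1. *One weight solves every problem within 4 iterations.*
2. *If the test problems and one new problem are drawn independently and uniformly from the population, the selected weight needs more than $T$ iterations on the new problem with probability at least 0.99.*

**Proof.** Use the three patches of Step 1 of Lemma 5 for the weights 0 and 1, with $(\rho,c,t)=(\nu/2,\nu/4,\nu/2)$, and start at $x_0=y_0$. By Eq. (12), the weight $\gamma$ arrives cleanly at $p_\gamma=\hat p+\gamma v$ at iteration 3, with error $O(\nu)$.

Label $D^M$ equally spaced weights by the words in $\{1,\dots,D\}^M$. For small $\nu$, the balls of radius $\|v\|/(2D^M)$ about their points $p_\gamma$ are disjoint gates. Draw a word $e$ uniformly. For $i=1,\dots,M$, give $f_i$ its own independent random core, with $T$ levels and a sufficiently small common radius. In $f_i$, patch exactly those gates whose word has $i$-th letter $e_i$, aiming each at the minimizer. The weight labelled $e$ then solves every $f_i$ within 4 iterations.

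Consider the run of any $\gamma\in[0,1]$ on $f_i$ with the gate patches removed. Its iterate $x_3$ depends only on $\gamma$ and lies in at most one gate. By Lemma 3 with $a=0$, its next line passes within $O(\nu\|v\|)$ of the origin. From $x_4$ on, its function values are therefore below those on all the gates.

With probability at least $1-n_p/M$, the index $i$ of the new problem is not among the test indices. In that case the selected weight is independent of $e_i$ and of the core of $f_i$. The only gate it can meet is patched with probability $1/D$. By Lemma 6, it needs more than $T$ iterations with overall probability at least

$$1-n_p/M-1/D-T\zeta.$$

Choose $M$, $D$ and $\zeta$ so that this is at least 0.99, and fix a realization of $e$ and the cores that attains the bound. ∎

## CONCLUSION

Under exact line search, the iteration counts of distinct CG formulas are unrelated, even on smooth functions of three variables with condition number close to one. When arbitrarily small tolerances are allowed, no one-path hybrid has a bounded performance ratio against two distinct parents, and the best ratio of any algorithm against $m$ distinct parents is $m$. A linear rate that a parent guarantees from the whole level set of a strongly convex function can be inherited, and Algorithm 1 does so with the same convergence factor.

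The lower bounds are worst-case statements about constructed functions. They apply to any guarantee that must cover exact steps, but they do not describe typical problems or a particular inexact line search with fixed $\sigma$. Algorithm 1 has not been tested numerically.
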